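# Interpolation by Weakly Smooth Star-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which lists of points, values and gradients can come from a smooth star-convex function? We answer this for the $\tau$-star-convex, weakly smooth functions studied by Lezane, Langer and Koolen. An explicit inequality on pairs of points determines the least possible smoothness constant up to a factor that is independent of $\tau$ and of the dimension. Such a result holds exactly in those spaces that have an equivalent norm with the same order of smoothness. For the Euclidean norm and Lipschitz gradients, we also give exact interpolation conditions. They reduce to pairs at the smallest nontrivial parameter, $\tau=1/2$. For every larger $\tau$, including ordinary star-convexity, no test on subsets of a fixed size is exact, even in the plane. Subsets of size $N$ nevertheless determine the constant up to a factor $1+\mathcal O((\log N)^{-1/3})$.

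## 1 Introduction

A first-order method sees its objective only through triples $(x_i,f_i,g_i)$ of a point, a value and a gradient. Worst-case analysis therefore depends on knowing which families of triples a function class can produce. For smooth convex functions, the answer is one inequality for each pair of triples [20]. This is what makes performance estimation by semidefinite programming [7] exact.

Star-convex functions [17, 12] retain the convexity inequality only towards a minimizer, which is enough for acceleration [13]. Lezane, Langer and Koolen [16] extend acceleration to general norms, Hölder continuous gradients and every star-convexity parameter $\tau>0$. Their lower bound for binary search interpolates the answers of an oracle by smooth functions, but it does not require these functions to be star-convex. This raises the question of when a star-convex interpolant exists.

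It is not enough to check smoothness and the star-convexity inequality at the data points. A value at one point constrains the function along a whole ray, and smoothness spreads that constraint to nearby rays. We show that long chains of such interactions affect the optimal smoothness constant, but only by a bounded factor.

**Notation.** $X$ is a real Banach space, for example $\mathbb R^d$, with norm $\|\cdot\|$ and dual pairing $\langle\cdot,\cdot\rangle$. We write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Inequalities between functions are pointwise on $X$, and constants in $\mathcal O(\cdot)$ are absolute.

### 1.1 Literature review

Interpolation of values and derivatives goes back to Whitney [23]. For Lipschitz gradients on Hilbert space, exact two-point conditions are due to Wells [22] and Le Gruyer [14]; see [21] for their use in optimization. Convex versions appear in [20, 1]. Azagra and Mudarra [2] treat Hölder gradients, also in uniformly smooth spaces, by means of paraconvex envelopes. We use their envelope as the last step of our constructions.

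Fefferman [8] shows that subsets of bounded size determine the optimal $C^m$ norm for prescribed jets up to $1+\varepsilon$. Fefferman, Israel and Luli [9] prove a finiteness principle for nonnegative interpolation. In both results the size of the subsets depends on the dimension. For related classes in optimization, exact conditions are known under restricted secant and error bound inequalities [11], and for quadratically upper bounded convex functions [10]. Rubbens, Hendrickx and Taylor [18] develop a procedure for strengthening conditions that are only necessary.

For star-convex functions, the closest argument we know is that of Lee and Valiant [15]. They interpolate on a circle and extend homogeneously, assuming that no two points are nearly collinear with the minimizer. The lower bound of [13] instead verifies star-convexity of one explicit function. We know of no earlier necessary and sufficient conditions for this class, even up to a constant factor.

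### 1.2 Our contributions

**Two-point conditions for general norms.** We give a necessary condition on pairs of triples. It is sufficient after multiplying the smoothness constant by $512K$, where $K$ measures the smoothness of the norm (Theorem 3.1). The assumption on the norm cannot be removed (Theorem 3.2).

**Sharp constants for the Euclidean norm.** We give exact conditions that involve auxiliary points (Theorem 4.1). We then determine when a fixed number of data points suffices, exactly or up to $1+\varepsilon$ (Theorems 4.2 and 4.3).

**A tool for lower bounds.** For bounded queries, a hard instance need only satisfy the star-convexity inequality at the points queried. The cost is one extra dimension and a constant factor (Corollary 5.2).

| Class | Exact test | Approximate test |
|---|---|---|
| Smooth, or smooth convex; Euclidean | pairs [22, 14, 20] | |
| $\tau=1/2$, smooth; Euclidean | pairs (**Theorem 3.1**) | |
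| $\tau>1/2$, smooth; Euclidean | auxiliary points (**Theorem 4.1**); no fixed subset size (**Theorem 4.3**) | $N$ points, factor $1+\mathcal O((\log N)^{-1/3})$ (**Theorem 4.2**) |
| Any $\tau$, weakly smooth; smooth norm | | pairs, factor $512K$ (**Theorem 3.1**) |

*Table 1: Tests for the existence of an interpolant. Factors refer to the smoothness constant.*

Section 2 fixes the setting. Section 3 treats general norms and Section 4 the Euclidean norm. Section 5 collects consequences, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Problem setting and preliminaries

The minimizer and the minimum value are part of the data, and we translate both to zero. Fix $1<\kappa\le2$ and $\tau>0$, and put $\gamma=1/\tau$.

### 2.1 Definitions

**Definition 2.1 (Function class [16]).** A continuously differentiable $F$ is *$(L,\kappa)$-weakly smooth* if $|D_F(x,y)|\le\frac L\kappa\|x-y\|^\kappa$ for all $x,y$. The class $\mathcal F_L$ consists of those $(L,\kappa)$-weakly smooth $F\ge0$ with $F(0)=0$ that are *$\tau$-star-convex*:
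$$\tau\langle\nabla F(x),x\rangle\ge F(x)\qquad\text{for all }x\in X.\tag{1}$$

**Definition 2.2 (Dilation).** For $t>0$ let $(S_tF)(x)=t^{-\gamma}F(tx)$.

These operators preserve order and satisfy $S_sS_t=S_{st}$. Differentiating in $t$ shows that (1) is equivalent to
$$S_tF\le F\qquad\text{for all }0<t\le1.\tag{2}$$
For $F\in\mathcal F_L$ and $t\ge1$ we get $F\le S_tF\le\frac L\kappa t^{\kappa-\gamma}\|\cdot\|^\kappa$. Thus $\mathcal F_L=\{0\}$ when $\tau<1/\kappa$, and we assume $\tau\ge1/\kappa$ from now on.

**Definition 2.3 (Interpolation).** A *data set* is a finite or infinite family of triples $(x_i,f_i,g_i)\in X\times\mathbb R\times X^*$. A function $F$ *interpolates* it if $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$. We write
$$P_i(x)=f_i+\langle g_i,x-x_i\rangle,\qquad E_i(x)=\|x-x_i\|^\kappa .$$

An interpolant in $\mathcal F_L$ lies between $P_i-\frac L\kappa E_i$ and $P_i+\frac L\kappa E_i$. By (2), the following condition is therefore necessary.

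**Definition 2.4 (Two-point condition).** A data set satisfies $(\mathrm T_L)$ if
$$\max\Big\{0,\ S_t\big(P_j-\tfrac L\kappa E_j\big)\Big\}\ \le\ P_i+\tfrac L\kappa E_i\qquad\text{for all }i,j\text{ and }0<t\le1 .$$

## 3 Main results

Acceleration in [16] uses a uniformly convex distance-generating function. Interpolation requires the dual kind of regularity.

**Assumption 1.** The function $\frac1\kappa\|\cdot\|^\kappa$ is $(K,\kappa)$-weakly smooth.

**Example 3.1 ($p$-norms).** Assumption 1 holds for some $K$ exactly when the norm has modulus of smoothness of power type $\kappa$ [6, Section IV.5]. This includes $\ell_p$ for $\kappa\le p<\infty$. For $\kappa=2$, one can take $K=1$ in Hilbert space, and $K=p-1$ for $\ell_p$ and Schatten $p$-norms with $p\ge2$ [4].

**Example 3.2 (Euclidean form).** Let $X$ be a Hilbert space and $\kappa=2$. Minimizing over the free point turns $(\mathrm T_L)$ into $f_i\ge\|g_i\|^2/(2L)$ together with
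$$t^\gamma f_i\ \ge\ f_j+\langle g_j,tx_i-x_j\rangle-\frac L2\|tx_i-x_j\|^2+\frac{\|t^{\gamma-1}g_i-g_j+L(tx_i-x_j)\|^2}{2L(1+t^{\gamma-2})}.$$
For fixed $t$, this is linear in the values and the inner products, as performance estimation requires. The case $t=1$ is the smooth interpolation inequality of [22, 14, 21]. Taking $i=j$ and $t\to1$ gives (1) at $x_i$.

These two special cases are not sufficient for any smoothness constant. On the line, the triples $(1,1,1)$ and $(2,1,1)$ come from a smooth nonnegative function vanishing at $0$, and they satisfy (1) with $\tau=1$. Yet they contradict (2).

### 3.1 Interpolation result

**Theorem 3.1.** *Under Assumption 1, every data set satisfying $(\mathrm T_L)$ has an interpolant in $\mathcal F_{512KL}$. If $\tau=1/\kappa$, it has one in $\mathcal F_{KL}$.*

In particular, the inequalities of Example 3.2 are exact for $\tau=1/2$. Passing to an equivalent norm changes only the constant in the theorem. Up to this operation, Assumption 1 is necessary.

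**Theorem 3.2.** *Suppose that, for some $\tau\ge1/\kappa$, every data set in $X$ satisfying $(\mathrm T_L)$ has an interpolant in $\mathcal F_{L'}$ for some finite $L'$. Then $X$ has an equivalent norm satisfying Assumption 1.*

### 3.2 Proof sketch of Theorem 3.1

The envelope method starts from an upper barrier whose curvature is bounded above. We show that it preserves (2) if the barrier satisfies (2). The obvious such barrier is the infimum of $S_{1/t}(P_i+\frac L\kappa E_i)$ over $i$ and $t\le1$. However, its terms have curvature of order $Lt^{\gamma-\kappa}$, which is unbounded unless $\tau=1/\kappa$.

We therefore flatten each term as it moves towards the minimizer. A flatter function must be tilted to stay above the lower bounds imposed by the other data. Each tilt must be paid for by lowering the function, so that (2) survives. We take the slope from the lower bound that stays relevant longest among those that are nearly tight. The payments then grow geometrically, so their sum is controlled by the last one.

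## 4 Sharp constants for the Euclidean norm

In this section $X$ is a Hilbert space and $\kappa=2$. Then $L$ is a Lipschitz constant for the gradient.

### 4.1 Exact conditions

**Definition 4.1 (Ladder).** Let $0<\lambda<1$. A *$\lambda$-ladder* for the index $i$ is a sequence of functions $Q_k=c_k+\frac L2\|\cdot-y_k\|^2$, $k\ge0$, such that
$$Q_0=P_i+\tfrac L2E_i,\qquad S_\lambda Q_{k+1}\le Q_k,\qquad Q_k\ge\max\big\{0,\,S_t(P_j-\tfrac L2E_j)\big\}$$
for all $k$, all $j$ and all $0<t\le1$.

These conditions are again linear in values and inner products, now including the auxiliary variables $c_k,y_k$. For $\gamma<2$, the middle one reads
$$(1-\lambda^{2-\gamma})(\lambda^\gamma c_k-c_{k+1})\ge\tfrac L2\|\lambda y_k-y_{k+1}\|^2 .$$

**Theorem 4.1.** *A data set has an interpolant in $\mathcal F_L$ if and only if every index has a $\lambda$-ladder for every $\lambda\in(0,1)$. Ladders for a single $\lambda$ give an interpolant in $\mathcal F_{\lambda^{\gamma-2}L}$.*

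### 4.2 Testing a bounded number of points

**Theorem 4.2.** *For $0<\varepsilon\le1/2$ there is $N=\exp(\mathcal O(\varepsilon^{-3}))$, independent of $\tau$ and of the dimension, with the following property. If every subset of at most $N$ triples has an interpolant in $\mathcal F_L$, then the whole data set has one in $\mathcal F_{(1+10\varepsilon)L}$.*

**Proof sketch.** Finding a ladder is a feasibility problem with convex quadratic constraints. A core-set argument in the style of [3] solves it approximately at each scale of function values. We then average these solutions over a moving window of scales.

### 4.3 Lower bound for the number of points

**Theorem 4.3.** *Let $\tau>1/2$ and $N\ge2$. There are $L>0$ and $N+1$ triples in the Euclidean plane such that any $N$ of them have an interpolant in $\mathcal F_L$, but all $N+1$ do not.*

Embedding the plane in a larger space does not help, since an interpolant could be restricted back. Hence no system of conditions on a bounded number of triples at a time characterizes smooth star-convex data.

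## 5 Summary

For $\kappa=2$, let $C_N(\tau)$ be the least factor such that, in every Hilbert space, interpolability of all subsets of at most $N$ triples in $\mathcal F_L$ implies interpolability in $\mathcal F_{C_N(\tau)L}$. Theorems 3.1, 4.2 and 4.3 combine as follows.

**Corollary 5.1.** *For every $N\ge2$ we have $C_N(1/2)=1$. For $\tau>1/2$,*
$$1<C_N(\tau)\le\min\big\{512,\ 1+\mathcal O\big((\log N)^{-1/3}\big)\big\}.$$

The conditions with $t<1$ can be avoided, at constant cost, by moving the minimizer in an unused direction.

**Corollary 5.2.** *Under Assumption 1, let $G\ge0$ be $(L,\kappa)$-weakly smooth with $G(0)=0$. Let $Z$ be any set of points of norm at most $R$ at which $G$ satisfies (1). Give $X\times\mathbb R$ the norm $(\|x\|^\kappa+|s|^\kappa)^{1/\kappa}$. Then there is a $(2^{15}KL,\kappa)$-weakly smooth function $F$ on $X\times\mathbb R$, which is $\tau$-star-convex about the minimizer $(0,R)$ and has minimum $0$, such that*
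$$F(x,0)=G(x),\qquad\nabla F(x,0)=(\nabla G(x),0)\qquad\text{for all }x\in Z .$$

For example, consider a Euclidean method whose steps are combinations of past gradients and whose iterates stay within a constant multiple of the initial distance. For dimension-free bounds, an analysis that uses (1) only at the iterates loses at most constant factors in $L$ and in that distance.

## 6 Conclusion and future research

We have characterized the first-order data of weakly smooth star-convex functions up to a constant, and exactly in the smooth Euclidean case.

We have not optimized the factor $512$, and we do not know the true decay of $C_N(\tau)-1$. Our conditions take the minimizer as given, so it remains to understand the cost of searching over possible minimizers. It would also be useful to learn whether the inequalities of Example 3.2 improve the constants in known convergence guarantees.

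## References

[1] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.

[2] D. Azagra, C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Adv. Math.*, 2021.

[3] M. Bădoiu, K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

[4] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[5] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[6] R. Deville, G. Godefroy, V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

[7] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[8] C. Fefferman. The $C^m$ norm of a function with prescribed jets I. *Rev. Mat. Iberoam.*, 2010.

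[9] C. Fefferman, A. Israel, G. K. Luli. Interpolation of data by smooth non-negative functions. arXiv:1603.02330.

[10] B. Goujaud, A. Taylor, A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. Preprint, 2022.

[11] C. Guille-Escuret, A. Ibrahim, B. Goujaud, I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

[12] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

[13] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

[14] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 2009.

[15] J. C. H. Lee, P. Valiant. Optimizing star-convex functions. *FOCS*, 2016.

[16] C. Lezane, S. Langer, W. M. Koolen. Accelerated mirror descent for non-Euclidean star-convex functions. arXiv:2405.18976.

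[17] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[18] A. Rubbens, J. Hendrickx, A. Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.

[19] M. Fabian, J. Whitfield, V. Zizler. Norms with locally Lipschitzian derivatives. *Israel J. Math.*, 1983.

[20] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[21] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.

[22] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

[23] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 1934.

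## Appendix A. A regularity property of envelopes

For $\alpha\in[0,1]$ put $\omega(\alpha)=\alpha(1-\alpha)^\kappa+(1-\alpha)\alpha^\kappa$. Call $u:X\to\mathbb R$ *$M$-paraconvex* if, for all $x,y,\alpha$,
$$\alpha u(x)+(1-\alpha)u(y)-u(\alpha x+(1-\alpha)y)\ge-M\omega(\alpha)\|x-y\|^\kappa.\tag{3}$$
Call $u$ *$M$-paraconcave* if $-u$ is $M$-paraconvex. Inequality (3) is preserved by translations, convex combinations, addition of affine functions and finite-valued suprema. The next lemma is standard (compare [5, 2]). We include the proof because we need its exact constant.

**Lemma A.1.** *A function $u$ that is bounded on bounded sets is $(\kappa M,\kappa)$-weakly smooth if and only if it is both $M$-paraconvex and $M$-paraconcave.*

*Proof.* With $z=\alpha x+(1-\alpha)y$, the left side of (3) equals $\alpha D_u(x,z)+(1-\alpha)D_u(y,z)$. This gives the forward direction.

Conversely, fix $y,h$ and let $q(s)=(u(y+sh)-u(y))/s$ for $s>0$. Then
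$$|q(s)-q(\alpha s)|\le M\frac{\omega(\alpha)}\alpha s^{\kappa-1}\|h\|^\kappa .$$
The ratio $\omega(\alpha)/\alpha$ is at most $2$ and tends to $1$ as $\alpha\to0$. So $u'(y;h)=\lim_{s\downarrow0}q(s)$ exists, and
$$|u(y+h)-u(y)-u'(y;h)|\le M\|h\|^\kappa.$$
Apply (3) for $\pm u$ to $y+sh$ and $y+sh'$, divide by $s$ and let $s\to0$. This shows that $u'(y;\cdot)$ is affine. It vanishes at $0$ and is bounded on the unit ball, so it belongs to $X^*$. Finally, the identity
$$\langle\nabla u(x)-\nabla u(y),h\rangle=D_u(x+h,y)-D_u(x+h,x)-D_u(x,y),$$
used with $\|h\|=\|x-y\|$, shows that $\nabla u$ is $(\kappa-1)$-Hölder. ∎

**Lemma A.2.** *If every finite subset of a data set has an interpolant in $\mathcal F_{L'}$ for every $L'>L$, then the data set has one in $\mathcal F_L$.*

*Proof.* Members of $\mathcal F_{L'}$ lie between $0$ and $\frac{L'}\kappa\|\cdot\|^\kappa$. By (2), Lemma A.1 and Tychonoff's theorem, $\mathcal F_{L'}$ is compact for pointwise convergence. Within it, interpolation at $i$ is the closed condition $|F-P_i|\le\frac{L'}\kappa E_i$. The claim follows from the finite intersection property. ∎

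A *cap with coefficient $m\ge0$* is an affine function plus $m\|\cdot-y\|^\kappa$ for some $y$. Under Assumption 1 it is $Km$-paraconcave. The dilation $S_t$ maps caps to caps and multiplies the coefficient by $t^{\kappa-\gamma}$.

**Lemma A.3.** *Let Assumption 1 hold, and let $A>0$ and $0<\lambda<1$. Suppose that for each $i$ there are caps $H_{i,0}\ge H_{i,1}\ge\dots\ge0$ such that:*

1. *$H_{i,0}(x_i)\le f_i$;*
2. *the coefficient of $H_{i,k}$ is at most $A\lambda^{(k+1)(\kappa-\gamma)}$;*
3. *$H_{i,k}\ge S_t(P_j-AE_j)$ for all $j$ and all $\lambda^{k+1}<t\le\lambda^k$.*

*Then the data set has an interpolant in $\mathcal F_{\kappa KA}$.*

*Proof.* Put $M=KA$ and
$$U=\inf\big\{S_{1/t}H_{i,k}\ :\ i,\ k\ge0,\ \lambda^{k+1}<t\le\lambda^k\big\}.$$
Each term is a nonnegative cap with coefficient at most $A$, so $U$ is $M$-paraconcave. By property 3, $U\ge P_j-AE_j$ for all $j$.

Let $0<s\le1$ and take a term with indices $i,k,t$. Then $st\in(\lambda^{k'+1},\lambda^{k'}]$ for some $k'\ge k$, and
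$$S_sU\le S_sS_{1/(st)}H_{i,k'}\le S_{1/t}H_{i,k}.$$
Hence $S_sU\le U$.

Following [2], let $F$ be the supremum of all $M$-paraconvex functions below $U$. It is $M$-paraconvex, and it dominates $0$ and every $P_j-AE_j$. For fixed $h$ and $\alpha$, the function
$$x\mapsto\alpha F(x+(1-\alpha)h)+(1-\alpha)F(x-\alpha h)-M\omega(\alpha)\|h\|^\kappa$$
is $M$-paraconvex, and it lies below $U$ because $U$ is $M$-paraconcave. It therefore lies below $F$, which says that $F$ is $M$-paraconcave. By Lemma A.1, $F$ is $(\kappa M,\kappa)$-weakly smooth.

For $s\le1$, the function $S_sF$ is paraconvex with constant $s^{\kappa-\gamma}M\le M$, and $S_sF\le S_sU\le U$. Thus $S_sF\le F$, which is (2) and also forces $F(0)=0$.

Finally, $F\ge P_i-AE_i$ and $F(x_i)\le H_{i,0}(x_i)\le f_i$. These imply $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$. ∎

## Appendix B. Proof of Theorem 3.1

By Lemma A.2 we may assume that the data set is finite. Scaling values and gradients, we take $L=\kappa$. If $\gamma=\kappa$, apply Lemma A.3 with $A=1$ and $H_{i,k}=P_i+E_i$. Otherwise choose $\lambda$ with $\lambda^{\kappa-\gamma}=1/2$.

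Evaluating $(\mathrm T_L)$ at the origin and letting $t\to0$ gives
$$P_j(0)\le E_j(0).\tag{4}$$
If $x_j=0$, then (4) and $P_j+E_j\ge0$ force $f_j=0$ and $g_j=0$. Every function in the class interpolates this triple, so we may assume that all $x_j\ne0$.

### B.1 Comparing slopes

A *piece* with parameter $t\in(0,1]$ is a pair $(P,E)=(S_tP_j,S_tE_j)$. Here $E=\mu\|\cdot-x_j/t\|^\kappa$, and we call $\mu=t^{\kappa-\gamma}$ its *level*. We add the zero piece $(0,0)$, with parameter and level $0$. The *slope* of a piece is $\nabla P$. If $(P',E')$ has parameter at most that of $(P,E)$, then dilating $(\mathrm T_L)$ gives
$$P'-E'\le P+E.\tag{5}$$

Fix $i$, and write $y=x_i$ and $f=f_i$. The *gap* of a piece is
$$w=f-P(y)+2E(y).$$
Comparison with $(P_i,E_i)$ in (5) gives $w\ge E(y)\ge0$. Since $(a+b)^\kappa\le2a^\kappa+2b^\kappa$, a piece of level at most $\mu$ satisfies
$$\tfrac12E(y)-\mu\|h\|^\kappa\le E(y+h)\le2E(y)+2\mu\|h\|^\kappa.$$
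In particular, if its slope is $p$, then
$$(P-4E)(y+h)\le f-w+\langle p,h\rangle+4\mu\|h\|^\kappa.\tag{6}$$

Now take two pieces of level at most $\mu$, with slopes $p,p'$ and gaps $w,w'\le\theta$. Order them as in (5). Then
$$\begin{aligned}\langle p'-p,h\rangle&\le P(y)-P'(y)+E(y+h)+E'(y+h)\\&\le4E(y)-w+w'+4\mu\|h\|^\kappa\\&\le4\theta+4\mu\|h\|^\kappa .\end{aligned}$$
Replacing $h$ by $\pm32h$ and dividing by $32$, we obtain
$$|\langle p'-p,h\rangle|\le\theta/8+128\mu\|h\|^\kappa.\tag{7}$$

### B.2 Choice of the caps

For each $j$, the gap is continuous in $t\in(0,1]$. By (4) and $x_j\neq0$, it tends to $+\infty$ as $t\to0$. The minima below are therefore attained.

Let $W_k$ be the least gap among pieces with parameter at most $\lambda^k$. Let $\theta_k$ be the least element of $\{0\}\cup\{2^n:n\in\mathbb Z\}$ that is at least $W_k$. The sequence $\theta_k$ is nondecreasing, and $\theta_k\le2W_k$.

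Among all pieces with gap at most $\theta_k$, select one with the least parameter. Make the same selection whenever $\theta_k$ has the same value. The selected piece has level at most $2^{-k}$. Let $p_k$ be its slope, and set
$$H_k(y+h)=f-\theta_k/4+\langle p_k,h\rangle+256\cdot2^{-k}\|h\|^\kappa .$$

*The caps decrease.* If $\theta_{k+1}=\theta_k$, then $p_{k+1}=p_k$ and $H_{k+1}\le H_k$. Otherwise $\theta_{k+1}-\theta_k\ge\theta_{k+1}/2$, and (7) gives
$$(H_k-H_{k+1})(y+h)\ge\theta_{k+1}/8-|\langle p_{k+1}-p_k,h\rangle|+128\cdot2^{-k}\|h\|^\kappa\ge0 .$$

*The caps dominate the pieces.* Let $(P,E)$ have parameter at most $\lambda^k$ and gap $w$. Then $\theta_k\le2w$. By (6), and by (7) with $\theta=2w$,
$$(H_k-P+4E)(y+h)\ge w-\frac w2-\frac w4+(256-128-4)\,2^{-k}\|h\|^\kappa\ge0 .$$
For the zero piece, this says $H_k\ge0$.

Lemma A.3 now applies with $A=512$. ∎

## Appendix C. Proofs of Corollary 5.2 and Theorem 3.2

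The next lemma does not use Assumption 1.

**Lemma C.1.** *Suppose a data set satisfies the case $t=1$ of $(\mathrm T_\kappa)$. Suppose also that, for all $i,j$ and $t\in(0,1]$,*
$$\|x_i\|\le1,\qquad f_i\le1,\qquad\langle g_i,x_i\rangle\ge\gamma f_i,\qquad\|tx_i-x_j\|\ge(1-t)/2 .$$
*Then it satisfies $(\mathrm T_{36\kappa})$.*

*Proof.* From $P_i+E_i\ge0$ we get $f_i\ge0$ and $\|g_i\|_*\le f_i+1\le2$. Fix $i,j,t$ and $z\in X$, and put
$$u=\|tz-x_j\|,\qquad v=t^{\gamma/\kappa}\|z-x_i\|,\qquad\sigma=u+v.$$
Since $t\|z-x_i\|\le v$, we have $1-t\le2\sigma$ and $\|tz-x_i\|\le3\sigma$. The case $t=1$ of $(\mathrm T_\kappa)$, evaluated at $tz$, gives $P_j(tz)\le P_i(tz)+10\sigma^\kappa$. Moreover,
$$\begin{aligned}P_i(tz)-t^\gamma P_i(z)&=(1-t^\gamma)f_i-(1-t)\langle g_i,x_i\rangle+(t-t^\gamma)\langle g_i,z-x_i\rangle\\&\le\big[1-t^\gamma-\gamma(1-t)\big]f_i+2\,\big|t^{1-\gamma/\kappa}-t^{\gamma-\gamma/\kappa}\big|\,v .\end{aligned}$$

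The square bracket is at most $(1-t)^2$. For $\gamma\ge1$ it is nonpositive. For $\gamma<1$, the expansion of $1-t^\gamma$ in powers of $1-t$ has nonnegative coefficients summing to $1$, the first being $\gamma$.

Both exponents in the last term lie in $[0,1]$, so the absolute value is at most $1-t$. Since $1-t\le\min\{1,2\sigma\}$, the right side is at most $8\sigma^\kappa$. Altogether,
$$P_j(tz)-t^\gamma P_i(z)\le18\sigma^\kappa\le36\big(E_j(tz)+t^\gamma E_i(z)\big),$$
which is the required inequality. ∎

*Proof of Corollary 5.2.* The norm on $X\times\mathbb R$ satisfies Assumption 1 with the same $K$, because $\mathbb R$ is isometric to a subspace of $X$. Translate $(0,R)$ to the origin. The triples become
$$\big((x,-R),\ G(x),\ (\nabla G(x),0)\big),\qquad x\in Z.$$
They satisfy (1) and the case $t=1$ of $(\mathrm T_L)$, and their values are at most $\frac L\kappa R^\kappa$. The points have norm at most $2R$, and $\|t(x,-R)-(x',-R)\|\ge(1-t)R$. Rescale so that $2R=1$ and $L=\kappa$. Then apply Lemma C.1 and Theorem 3.1, noting that $36\cdot512<2^{15}$. ∎

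*Proof of Theorem 3.2.* Choose unit vectors $e\in X$ and $\xi\in X^*$ with $\langle\xi,e\rangle=1$, and let $Y=\ker\xi$. Prescribe value $0$ and gradient $0$ at the points $(e+y)/2$ with $y\in Y$ and $\frac12\le\|y\|\le1$. At $x_0=e/2$, prescribe value $\eta>0$ and gradient $2\gamma\eta\,\xi$.

Write $r=\|z-x_0\|$. Then $|P_0(z)-\eta|\le4\eta r$. For $j\ne0$ we have $\|x_j-x_0\|\ge1/4$, so $E_0(z)+E_j(z)\ge\max\{r^\kappa,1/64\}$. For small $\eta$ it follows that $P_0+E_0\ge0$ and $|P_0|\le E_0+E_j$. All points lie in the unit ball and in the hyperplane $\xi=1/2$. So Lemma C.1 applies, and by hypothesis there is a weakly smooth interpolant $F$.

Define a function on $Y$ by $F((e+y)/2)$ for $\|y\|\le1$, and by $0$ elsewhere. It is nonzero, has bounded support, and has a $(\kappa-1)$-Hölder derivative. A Banach space carrying such a function has an equivalent norm with modulus of smoothness of power type $\kappa$; see [19] and [6, Section V.3]. Hence $Y$, and therefore $X\cong Y\times\mathbb R$, has an equivalent norm satisfying Assumption 1. ∎

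## Appendix D. Proof of Theorem 4.1

Suppose $F\in\mathcal F_L$ interpolates the data, and fix $i$. We construct $Q_k\ge F$ inductively, starting from $Q_0=P_i+\frac L2E_i$. By (2), the inequality $Q_k\ge F$ implies the last condition of Definition 4.1.

The quadratic $G=S_{1/\lambda}Q_k$ dominates $S_{1/\lambda}F\ge F$, and its Hessian is $\lambda^{\gamma-2}L\,I$. If $\gamma=2$, take $Q_{k+1}=G$. Otherwise $G-F$ is continuous and strongly convex, so it has a minimizer $z$. There $\nabla G(z)=\nabla F(z)$ and $G(z)\ge F(z)$. Thus
$$Q_{k+1}=F(z)+\langle\nabla F(z),\cdot-z\rangle+\tfrac L2\|\cdot-z\|^2$$
satisfies $F\le Q_{k+1}\le G$, as required.

Conversely, given a $\lambda$-ladder $(Q_{i,k})_k$ for every $i$, apply Lemma A.3 with
$$K=1,\qquad H_{i,k}=S_{\lambda^k}Q_{i,k},\qquad A=\lambda^{\gamma-2}L/2.$$
This gives an interpolant in $\mathcal F_{\lambda^{\gamma-2}L}$. If ladders exist for every $\lambda$, let $\lambda\to1$ and use Lemma A.2. ∎

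## Appendix E. Proof of Theorem 4.2

Put
$$n=\lceil216/\varepsilon^3\rceil,\qquad\delta=2^{-n/2}/n,\qquad N=2\delta^{-2}+2.$$
By Theorem 3.1 and Lemma A.2, we may assume that $\gamma<2$ and that the data set is finite. Scale so that $L=2$. Choose $\lambda$ with $\lambda^{2-\gamma}=1-\varepsilon$, and put $\mu_k=(1-\varepsilon)^k$.

Fix $i$, write $y=x_i$ and $f=f_i$, and fix an integer $\bar k$. We first construct caps for $0\le k\le\bar k$.

### E.1 Quadratic constraints

A *constraint* is a function $b=S_t(P_j-E_j)$ with $\lambda^{\bar k}\le t\le1$. Its *depth* is the largest $k$ with $t\le\lambda^k$. We add the constraint $b=0$, of depth $\bar k$. A constraint of depth $k$ has the form
$$b(y+h)=f-w_b+\langle q_b,h\rangle-\nu_b\|h\|^2,\qquad0\le\nu_b\le\mu_k.$$
Since pairs of triples can be interpolated, $(\mathrm T_L)$ holds, and so $w_b\ge0$.

For a sequence of vectors $p=(p_0,p_1,\dots)$ with $p_0=g_i$, define
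$$v_k(p)=\sum_{l<k}\frac{\|p_{l+1}-p_l\|^2}{4(\mu_l-\mu_{l+1})},\qquad H^p_k(y+h)=f-v_k(p)+\langle p_k,h\rangle+\mu_k\|h\|^2 .$$
Completing squares gives $\min(H_k^p-H^p_{k+1})=0$. For $b$ of depth $k$, it also gives
$$\min(H^p_k-b)=w_b-\varphi_b(p),\qquad\varphi_b(p):=v_k(p)+\frac{\|p_k-q_b\|^2}{4(\mu_k+\nu_b)}.\tag{8}$$

*Any $N-1$ constraints admit a common $p$ with $\varphi_b(p)\le w_b$.* Indeed, their indices together with $i$ form a subset of at most $N$ triples. Take a ladder for $i$ in this subset, and let $p_k$ be the gradient of $S_{\lambda^k}Q_k$ at $y$. These functions decrease in $k$ and start at $H_0^p$, so $S_{\lambda^k}Q_k\le H_k^p$ by induction. The claim follows from (8).

For sequences $r$ with $r_0=0$ and for $b$ of depth $k$, the quadratic part of $\varphi_b$ is
$$|r|_b^2=v_k(r)+\frac{\|r_k\|^2}{4(\mu_k+\nu_b)}.$$
The triangle inequality gives
$$\big|\sqrt{\varphi_b(p)}-\sqrt{\varphi_b(p')}\big|\le|p-p'|_b\le\sqrt{\varphi_b(p)}+\sqrt{\varphi_b(p')}.\tag{9}$$
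For $l\le k$, apply Cauchy–Schwarz to $r_l=r_k+\sum_{l\le m<k}(r_m-r_{m+1})$ with weights $\mu_k$ and $\mu_m-\mu_{m+1}$, whose sum is $\mu_l$. This gives
$$v_l(r)+\frac{\|r_l\|^2}{4\mu_l}\le v_k(r)+\frac{\|r_k\|^2}{4\mu_k}\le2|r|_b^2.\tag{10}$$
In particular, $|r|_{b'}^2\le2|r|_b^2$ whenever $b'$ is no deeper than $b$.

### E.2 One scale

For $\theta\ge0$, let $b_\theta$ be a deepest constraint with $w_b\le\theta$, and let $k_\theta$ be its depth. It exists because $P_i-E_i$ has $w_b=0$. We claim that there is a sequence $p^\theta=(p_0,\dots,p_{k_\theta})$ with
$$\sqrt{\varphi_b(p^\theta)}\le\sqrt{w_b}+\delta\sqrt\theta\qquad\text{for all }b\text{ of depth at most }k_\theta.\tag{11}$$

Start with an empty list of constraints. Minimize the strongly convex quadratic $\varphi_{b_\theta}$ subject to $\varphi_b\le w_b$ for the listed $b$. If the minimizer $p$ violates (11) for some $b$, add that $b$ to the list and repeat. While the list has at most $2\delta^{-2}$ members, Section E.1 shows that the problem is feasible with value at most $\theta$.

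If $p'$ is the next minimizer, then $|p'-p|_b>\delta\sqrt\theta$ by (9). The optimality of $p$ and (10) give
$$\varphi_{b_\theta}(p')\ge\varphi_{b_\theta}(p)+|p'-p|^2_{b_\theta}>\varphi_{b_\theta}(p)+\delta^2\theta/2 .$$
After $2\delta^{-2}$ additions the value would exceed $\theta$. So the procedure stops earlier, which proves (11). We write $H_k^\theta$ for $H_k^{p^\theta}$.

### E.3 Averaging over scales

Let $W_k$ be the least $w_b$ among constraints of depth at least $k$; it is attained by compactness. Round it up to $\theta_k\in\{0\}\cup2^{\mathbb Z}$ as in Appendix B. Then $k_\theta\ge k$ for all $\theta\ge\theta_k$. Define
$$\hat H_k=\frac1n\sum_{m=0}^{n-1}H_k^{2^m\theta_k}-\frac\varepsilon4\theta_k+\varepsilon\mu_k\|\cdot-y\|^2 .$$

Let $b$ have depth $k$, so that $\theta_k\le2w_b$. Each threshold $\theta$ in the average satisfies $\delta\sqrt\theta\le\sqrt{\theta_k}/n$. By (8) and (11), each term is at least $b-5w_b/n$. Therefore
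$$\hat H_k\ge b-\varepsilon w_b.\tag{12}$$

We next show that $\hat H_{k+1}\le\hat H_k$. This is immediate if $\theta_{k+1}=\theta_k$. Otherwise put
$$B=\big(\sqrt{\theta_k}+\sqrt{\theta_{k+1}}/n\big)^2.$$
For $\theta_k\le\theta\le2^n\theta_{k+1}$, inequality (11) gives $\varphi_b(p^\theta)\le B$ for $b=b_{\theta_k}$, whose depth is at least $k$. Hence $0\le v_k(p^\theta)\le B$. For two such thresholds $\theta,\theta'$, (9) and (10) give $\|p_k^\theta-p_k^{\theta'}\|^2\le32\mu_kB$. Consequently,
$$(H_k^{\theta'}-H_k^\theta)(y+h)\le B+\sqrt{32\mu_kB}\,\|h\|\le9B/\varepsilon^2+\varepsilon^2\mu_k\|h\|^2 .$$

The two windows of thresholds differ in a fraction
$$\beta=\min\{1,\ n^{-1}\log_2(\theta_{k+1}/\theta_k)\}$$
of their terms, where $\beta=1$ if $\theta_k=0$. We have $\beta\theta_k\le\theta_{k+1}/(2n)$, and so $\beta B\le3\theta_{k+1}/n$. Using $H^\theta_{k+1}\le H^\theta_k$ and $\mu_k-\mu_{k+1}=\varepsilon\mu_k$, we conclude that
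$$\hat H_{k+1}-\hat H_k\le\frac{27\theta_{k+1}}{n\varepsilon^2}-\frac\varepsilon8\theta_{k+1}\le0 .$$

### E.4 Removing the error

Set
$$H_k(y+h)=f+\frac{\hat H_k\big(y+(1+\varepsilon)h\big)-f}{1+\varepsilon}+\varepsilon\mu_k\|h\|^2 .$$
These caps decrease in $k$ and satisfy $H_k(y)\le f$. Their coefficients are $((1+\varepsilon)^2+\varepsilon)\mu_k\le(1+4\varepsilon)\mu_k$. By (12) and $\nu_b\le\mu_k$, the cap $H_k$ dominates every constraint of depth $k$. The zero constraint then shows that all the caps are nonnegative.

For fixed $k$, nonnegativity bounds the value and the gradient of $H_k$ at $y$ independently of $\bar k$. Let $\bar k\to\infty$ along a diagonal subsequence on which the values converge and the gradients converge weakly. All pointwise inequalities persist. Lemma A.3 applies with
$$A=\frac{1+4\varepsilon}{1-\varepsilon}\le1+10\varepsilon .\qquad∎$$

## Appendix F. Proof of Theorem 4.3

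### F.1 A chain of parabolas

For $-1\le m\le N$ let $B_m(z)=1+\sum_{l=0}^m(z-l)^2$, so that $B_{-1}=1$. A *chain* is a sequence of functions $u_0\le\dots\le u_N$ on $\mathbb R$ such that $u_m'$ is $2(m+1)$-Lipschitz. For a small $\eta>0$, consider the following $N+1$ requirements, each prescribing a value and a derivative:

- $u_0$ agrees to first order with $B_0$ at $z_0=1$;
- $u_m$ agrees to first order with $B_m$ at $z_m=m+2$, for $0<m<N$;
- $u_N$ agrees to first order with $B_N-\eta$ at $z_N=N$.

*No chain meets all the requirements.* We show by induction that $u_m(m+1)=B_m(m+1)$ for $m<N$. This holds for $m=0$. For $0<m<N$,
$$u_m(m)\ge u_{m-1}(m)=B_{m-1}(m)=B_m(m).$$
The function $B_m-u_m$ is convex, and it vanishes with its derivative at $m+2$. It is therefore zero on $[m,m+2]$, which completes the induction. It follows that $u_N(N)\ge B_{N-1}(N)=B_N(N)$, contradicting the last requirement.

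By the Arzelà–Ascoli theorem, there is $\varepsilon_0>0$ such that the requirements remain infeasible when all Lipschitz constants are multiplied by $1+\varepsilon_0$.

*If requirement $m_0$ is omitted, a chain of positive polynomials of degree at most two meets the others.* For $m_0=N$, take $u_m=B_m$. Otherwise take $u_m=B_m$ for $m<m_0$, and $u_{m_0}=B_{m_0-1}$.

For $m>m_0$, suppose inductively that $u_{m-1}\le B_{m-1}$, with strict inequality at $m$. Then $B_m-u_{m-1}$ is a strictly positive quadratic with leading coefficient at least $1$. If $m<N$, we may therefore take
$$u_m=B_m-a_m(z-m-2)^2\ge u_{m-1}$$
with a small $a_m\in(0,1)$. This is strictly below $B_m$ at $m+1$, so the induction continues. For $m=N$, we take $u_N=B_N-\eta\ge u_{N-1}$. One sufficiently small $\eta$ works for all $m_0$. Fix this $\eta$ and the corresponding $\varepsilon_0$.

### F.2 Realization in the plane

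Since $\gamma<2$, we can put $r_m=(m+1)^{1/(2-\gamma)}$. For $\delta>0$, define triple $m$ by the value and gradient of
$$(r,s)\mapsto\delta^2r^\gamma u_m\big(s/(\delta r)\big)$$
at the point $(r_m,\delta r_mz_m)$, where $u_m$ is any function meeting requirement $m$. The triple does not depend on that choice. Let $L=2(1+\varepsilon_0)$.

Suppose $F\in\mathcal F_L$ interpolated all the triples. The functions $u_m(z)=\delta^{-2}(S_{r_m}F)(1,\delta z)$ would increase in $m$ by (2), and they would meet all the requirements. Their derivatives would be Lipschitz with constants $Lr_m^{2-\gamma}=L(m+1)$. This contradicts the choice of $\varepsilon_0$.

Now omit one triple and take the corresponding chain from Section F.1. Let $\varepsilon>0$ be small. Choose a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ that equals $1$ near every $z_m$ and satisfies
$$|(\zeta u_m)''|\le2(m+1)+\varepsilon\qquad\text{for all }m.$$
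A fixed cutoff composed with $\Lambda^{-1}\log(1+z^2)$ works for large $\Lambda$, because $(1+|z|)|\zeta'|$ and $(1+z^2)|\zeta''|$ then tend to zero uniformly.

Let $\chi_m$ be smooth and nondecreasing, equal to $0$ for $r\le(1-\varepsilon)r_m$ and to $1$ for $r\ge r_m$. For small $\varepsilon$, the transition intervals are disjoint. With $u_{-1}=0$, define
$$u(r,z)=\zeta(z)\sum_{m=0}^N\chi_m(r)\big(u_m(z)-u_{m-1}(z)\big),\qquad F(r,s)=\delta^2r^\gamma u\big(r,s/(\delta r)\big)$$
for $r>0$, and put $F=0$ for $r\le0$.

The function $F$ is smooth and nonnegative, and it interpolates the remaining triples. It satisfies (2) because $u$ is nondecreasing in $r$. Furthermore,
$$|\partial_{ss}F|=r^{\gamma-2}|\partial_{zz}u|\le(1-\varepsilon)^{-2}(2+\varepsilon).$$
On the support of $u$, the variable $z$ is bounded and $r$ is bounded away from $0$, and $u$ does not depend on $r$ for $r\ge r_N$. Hence $\partial_{rs}F$ and $\partial_{rr}F$ tend to zero uniformly as $\delta\to0$.

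Choose first $\varepsilon$ and then $\delta$ small enough for all $N+1$ omissions. Each of the resulting functions then belongs to $\mathcal F_L$. ∎
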